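# WHEN IS THE WHOLE STABLE SET OPTIMAL? A DIRECT SUBSTITUTION APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When some causal mechanisms change between environments, it is natural to predict from those that stay fixed. Liu et al. (2023) gave a graphical condition under which the predictor built from all stable mechanisms is min-max optimal. The same condition characterizes when the underlying interventional distribution is an ordinary conditional. We give a short, self-contained proof of this theorem. Sufficiency and optimality both follow by substituting a constant for the target in the mutable equations, and necessity follows from one binary example. Neither argument uses do-calculus, d-separation, or a least favorable distribution. We also prove necessity for each fixed model with a positive faithful distribution, and show that positivity cannot be dropped there. Finally, substituting constants for the noises proves the companion theorem on worst-case risk.

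## 1 INTRODUCTION

A predictor trained in one environment can fail in another because some covariates are generated differently there. For example, two hospitals may share the biology of a disease but prescribe drugs according to different policies. The graph surgery estimator (Subbaswamy et al., 2019) protects against such changes by intervening on the variables with mutable mechanisms.

Liu et al. (2023) asked which stable variables this estimator should use. Their main theorem gives a graphical condition under which it should use all of them. The proof first establishes a three-way equivalence involving a d-separation statement, with an appeal to the completeness of do-calculus. It then obtains optimality from marginal computations, a variance decomposition, and a least favorable distribution. A companion theorem reduces the worst-case risk to deterministic mechanisms by maximizing over one variable at a time.¹ This raises a question: *how much of this machinery do the results need?*

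We show that Bayes' rule and the structural equations are enough. Comparing an environment with a less informative one is an established idea (Rojas-Carulla et al., 2018; Subbaswamy et al., 2019), and we keep it. The simplification is to make this comparison first, so that invariance comes out as a by-product. For the converse we use a different argument, which rules out all conditioning sets at once.

**Contributions.**

1. We prove the graphical theorem, including both directions of the equivalence and optimality among all measurable predictors, by two elementary arguments (Secs. B.1 and B.2).
2. We prove a stronger converse in which the stable mechanisms are fixed in advance (Sec. B.3), and give examples showing its limits.
3. We prove the companion theorem by one application of Tonelli's theorem (Sec. B.4).

¹ These are Thms. 3.1 and 3.3 of the manuscript version, whose notation we follow. The conference version splits the first into Thm. 4.1 and the proposition after it.

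## 2 PRELIMINARIES AND BACKGROUND

**Problem Setup & Notations.** Let $G$ be a directed acyclic graph on a target $Y$ and covariates $\mathbf X=(X_1,\dots,X_d)$. We write $\mathrm{Pa}$, $\mathrm{Ch}$ and $\mathrm{De}$ for parents, children and descendants. The covariate indices are partitioned into a stable set $S$ and a mutable set $M$. Each variable takes values in a Borel subset of $\mathbb R$ with a $\sigma$-finite reference measure, such as Lebesgue or counting measure.

**Assumption 2.1** (Causal Model). Each variable is a measurable function of its parents and its own noise. The noises are independent and, without loss of generality, uniform on $[0,1]$. A *model* fixes the equations of $Y$ and $\mathbf X_S$, which have conditional densities $p(y|pa(y))$ and $p(x_i|pa(x_i))$. An *environment* $e$ is any choice of the remaining equations
$$X_i\leftarrow g_i^e(\mathrm{Pa}(X_i),U_i),\qquad i\in M.$$

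Thus, as in Liu et al. (2023), the mutable mechanisms vary arbitrarily. We write $P^e$ for the resulting law. An environment is *faithful* if every conditional independence in $P^e$ is a d-separation in $G$. The risk of a measurable predictor $f$ is
$$R_e(f):=\mathbb E_{P^e}[(Y-f(\mathbf X))^2]\in[0,\infty].$$

**Graph Surgery Estimator.** For $S_-\subseteq S$, let $f_{S_-}(\boldsymbol x):=\mathbb E[Y|\boldsymbol x_{S_-},do(\boldsymbol x_M)]$. These means are assumed to exist. We write $S^*$ for a subset minimizing $\sup_eR_e(f_{S_-})$.

To make $f_S$ explicit, collect the fixed factors that contain $y$ and normalize:
$$s(\boldsymbol x,y):=p(y|pa(y))\prod_{X_i\in\mathbf X_S\cap\mathrm{Ch}(Y)}p(x_i|pa(x_i)),\qquad z(\boldsymbol x):=\int s(\boldsymbol x,y)\,dy,\qquad q(y|\boldsymbol x):=\frac{s(\boldsymbol x,y)}{z(\boldsymbol x)}.\tag{1}$$
Where $z\in\{0,\infty\}$, let $q$ be a fixed density with finite mean.

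Suppose that no mutable equation of $e$ depends on its argument $Y$. Then $y$ occurs in no other factor of the joint law, so $P^e(d\boldsymbol x,dy)=s(\boldsymbol x,y)\,dy\,\nu(d\boldsymbol x)$ for some measure $\nu$. By Bayes' rule,
$$p^e(y|\boldsymbol x)=q(y|\boldsymbol x)\quad\text{whenever no mutable equation of }e\text{ depends on }Y.\tag{2}$$
The intervention $do(\boldsymbol x_M)$ is such an environment. Hence $q$ is the usual formula for $p(y|\boldsymbol x_S,do(\boldsymbol x_M))$, and we take $f_S(\boldsymbol x)=\int y\,q(y|\boldsymbol x)\,dy$.

**Definition 2.2** (Degeneration). An environment $e$ *degenerates via* $A\subseteq\{1,\dots,d\}$ if $q(y|\boldsymbol x)=p^e(y|\boldsymbol x_A)$ holds $P^e$-almost surely. It *degenerates* if it does so via some $A$.

## 3 METHODOLOGY

We state the graphical theorem in Sec. 3.1 and the companion theorem in Sec. 3.2. Complete proofs are in Sec. B.

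### 3.1 THE GRAPHICAL CONDITION

**Theorem 3.1** (Graphical Condition). *Under Assumption 2.1, let $\mathbf X_M^0:=\mathbf X_M\cap\mathrm{Ch}(Y)$ and $\mathbf K:=\mathrm{De}(\mathbf X_M^0)\setminus\mathbf X_M^0$. Let $B$ index the covariates outside $\mathbf X_M^0\cup\mathbf K$.*

*(i) If $Y$ has no child in $\mathbf K$, then every environment degenerates via $B$, and $f_S$ minimizes $\sup_eR_e(f)$ over all measurable $f$. In particular, we can take $S^*=S$.*

*(ii) If $Y$ has a child in $\mathbf K$, then some binary model on $G$ has a strictly positive environment that does not degenerate.*

So "$do$" can be removed by an identity valid on $G$ if and only if $Y$ has no child in $\mathbf K$, and in that case the whole stable set is optimal. This is the theorem of Liu et al. Their converse says that the rules of do-calculus cannot derive such an identity. Part (ii) shows that every candidate identity is false.

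For (i), let $e^\circ$ be the environment $e$ with a constant substituted for $Y$ in the mutable equations. The graphical condition ensures that this leaves the risk of $f_S$ unchanged. By Eq. 2, $f_S$ is the Bayes predictor in $e^\circ$. Optimality is then the chain
$$R_e(f_S)=R_{e^\circ}(f_S)\le R_{e^\circ}(f).$$
For (ii), we build a model in which, at one point, $q$ equals $2/3$ while every ordinary conditional equals $1/2$ or $1$.

One could also read the converse as a claim about one fixed faithful model. The next result covers that reading. The proof of Thm. 3.1 does not depend on it.

**Proposition 3.2** (Converse for a Fixed Model). *Suppose $Y$ has a child in $\mathbf K$. If a model has a faithful environment with a strictly positive joint density, then it has an environment that does not degenerate.*

Two examples explain the form of this statement. Both use the graph with edges $Y\to X_1\to X_2$ and $Y\to X_2$, with $M=\{1\}$ and $Y$ a fair bit. Thus $Y$ has a child in $\mathbf K=\{X_2\}$. Faithfulness here means that any two variables are dependent, both marginally and given the third. Finite state spaces are coded as numbers, and $\oplus$ denotes addition modulo 2.

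**Example 1** (Positivity cannot be dropped). Let $X_1$ be binary. According to an independent fair coin, let $X_2$ equal either $(Y,X_1)$ or an erasure symbol. In every environment, $q(\cdot|\boldsymbol x)$ and $p^e(\cdot|x_2)$ are both uniform after an erasure, and are both the point mass at the revealed value otherwise. So every environment degenerates via $\{2\}$. Yet the environment $X_1=Y\oplus N$, with independent $N\sim\mathrm{Bernoulli}(1/3)$, is faithful.

**Example 2** (The given environment may itself degenerate). Let $W$ be a fair bit and $N_1,N_2,N_3\sim\mathrm{Bernoulli}(1/3)$, independent of each other and of $Y$. Set
$$X_1=(Y\oplus N_1,\;W),\qquad X_2=(Y\oplus N_2,\;W\oplus N_3).$$
This environment is positive and faithful. Both $q(\cdot|\boldsymbol x)$ and $p(\cdot|x_2)$ equal the law of $Y$ given the first coordinate of $X_2$.

### 3.2 THE WORST-CASE RISK

When the graphical condition fails, subsets can still be compared through their worst-case risks. For a family $J=(J_i)_{i\in M}$ of measurable functions, let $R_J$ be the risk in the environment $X_i\leftarrow J_i(\mathrm{Pa}(X_i))$.

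**Theorem 3.3** (Min-max Property). *Under Assumption 2.1, every measurable $f$ satisfies $\sup_eR_e(f)=\sup_JR_J(f)$. If this value is finite and attained on one side, it is attained on the other. Hence the optimal subsets $S^*$ are exactly the minimizers of $h^*(S_-):=\sup_JR_J(f_{S_-})$.*

## 4 CONCLUSION

Both min-max results follow from fixing one argument of the mutable equations. Fixing the target gives an environment in which the surgery estimator is the Bayes predictor. Fixing the noise writes any environment as a mixture of deterministic ones. A single parity example then shows that the graphical condition is exactly what degeneration requires.

## APPENDIX

## A RELATED WORKS

**Min-max optimality of invariant predictors.** Rojas-Carulla et al. (2018) proved optimality by pairing each distribution with one in which the unused covariates are uninformative. Subbaswamy et al. (2019) and Liu et al. (2023) applied this device to graph surgery, and the confounding-removing interventions of Christiansen et al. (2022) play a similar role. The set $B$ underlies the stable blanket of Pfister et al. (2021). Disabling individual edges, as our substitution does, appears in Subbaswamy et al. (2022).

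The closest recent work is Kühne et al. (2026), which treats more general losses and interventions. In the route laid out in their main text, invariance of the stable blanket comes from d-separation. A lemma then gives optimality among predictors that use only $\mathbf X_B$. The extension to all predictors uses a second environment satisfying a conditional independence. **In contrast**, we need no prior invariance statement, intermediate optimality lemma, or separation argument. Optimality and invariance are both read off from Eq. 2.

**Necessity of graphical conditions.** Liu et al. (2023) examine the rules of do-calculus and invoke their completeness. **In contrast**, we evaluate one model at one point. Parity models are a standard source of counterexamples in causal identification (Shpitser & Pearl, 2006), and ours is in that tradition. We have not found Prop. 3.2 or the two examples in earlier work.

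**Deterministic adversaries.** Viewing a randomized strategy as a pure strategy with a random seed is classical (Aumann, 1964). Kühne et al. (2026) use a related averaging argument for individual followers. Our proof of Thm. 3.3 applies this known idea in place of successive pointwise maximizations.

## B APPENDIX FOR SEC. 3: PROOFS

### B.1 PROOF FOR THM. 3.1 (i): SUFFICIENCY AND OPTIMALITY

*Proof.* Let $\mathbf D:=\mathbf X_M^0\cup\mathbf K$. This set contains the children of its members, so a vertex outside $\mathbf D$ has all its parents outside $\mathbf D$. Now $Y$ lies outside $\mathbf D$ by acyclicity, and its stable children do so by hypothesis. By Eq. 1, $q$ and $f_S$ therefore depend on $\boldsymbol x$ only through $\boldsymbol x_B$.

Given $e$, form $e^\circ$ by replacing the argument $Y$ with a constant $y_0$ in the equations of $\mathbf X_M^0$. No equation outside $\mathbf D$ changes, so $(Y,\mathbf X_B)$ has the same law in $e$ and $e^\circ$. By Eq. 2, $f_S(\mathbf X)$ is the conditional mean of $Y$ given $\mathbf X$ in $e^\circ$. Thus, for every measurable $f$,
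$$R_e(f_S)=R_{e^\circ}(f_S)\le R_{e^\circ}(f)\le\sup_{e'}R_{e'}(f).\tag{3}$$
Taking the supremum over $e$ proves optimality.

In $e^\circ$, the conditional density $q(\cdot|\mathbf X)$ of $Y$ given $\mathbf X$ is a function of $\mathbf X_B$. It is therefore also the conditional density of $Y$ given $\mathbf X_B$ in $e^\circ$, and hence in $e$. $\square$

### B.2 PROOF FOR THM. 3.1 (ii): NECESSITY

*Proof.* Let $X_k\in\mathbf K$ be a child of $Y$. It is stable, since $X_k\notin\mathbf X_M^0$. Choose a directed path $Y\to V_1\to\dots\to V_r\to X_k$ with $V_1\in\mathbf X_M^0$. Let $Y$ be a fair bit, let each $V_j$ copy its predecessor, and set
$$X_k\leftarrow Y\oplus V_r\oplus N,\qquad N\sim\mathrm{Bernoulli}(1/3).$$
Set all other covariates to $0$. The event $\mathbf X=\mathbf 0$ has probability $1/3$.

In Eq. 1 only the factor of $X_k$ varies with $y$, so $q(0|\mathbf 0)=2/3$. On the other hand, every $V_j$ equals $Y$, and $X_k=N$ is independent of $Y$. Hence
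$$P(Y=0\,|\,\mathbf X_A=\mathbf 0)=\begin{cases}1&\text{if }\mathbf X_A\text{ contains some }V_j,\\ 1/2&\text{otherwise.}\end{cases}$$
No $A$ gives $2/3$. These finitely many quantities are continuous in the conditional probability tables near this example. Degeneration therefore fails for all nearby tables, including strictly positive ones. $\square$

### B.3 PROOF FOR PROP. 3.2: CONVERSE FOR A FIXED MODEL

*Proof.* Let $P$ be the faithful environment, with density $p>0$. Identities between densities are understood almost everywhere. Let $X_k$ be the last child of $Y$ in $\mathbf K$ in a topological order. Let $X_m\in\mathbf X_M^0$ be an ancestor of $X_k$, and put $\mathbf Z:=\mathrm{Pa}(X_m)$.

**We first perturb the mechanism of $X_m$ on part of the range of $Y$.** A directed path from $X_m$ to $X_k$ avoids $\mathbf Z$. By faithfulness, there is an event $F$ determined by $X_k$ such that
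$$h:=P(F|X_m,\mathbf Z)-P(F|\mathbf Z)$$
is not almost surely zero. Faithfulness also makes $Y$ nonconstant. Split its range into two sets of positive probability, and let $T$ be one for which $w:=h\,\mathbb 1_{Y\in T}$ is not almost surely zero.

We have $|w|\le1$, and $\mathbb E[w|\mathbf Z]=0$ because $Y\in\mathbf Z$. For $0\le t<1$, multiplying the conditional density of $X_m$ by $1+tw$ therefore gives an environment $P_t$ with density $p_t=(1+tw)p>0$. Moreover,
$$P_t(F)-P(F)=t\,\mathbb E[w\,P(F|X_m,\mathbf Z)]=t\,\mathbb E[wh]=t\,\mathbb E[w^2].\tag{4}$$

**We then show that each $A$ serves at most one $t$.** Suppose $P_t$ degenerates via $A$.

- *Case $k\in A$.* For $y\notin T$ we have $p_t(\boldsymbol x_A)\,q(y|\boldsymbol x)=p_t(\boldsymbol x_A,y)=p(\boldsymbol x_A,y)>0$. This determines $p_t(\boldsymbol x_A)$, hence $P_t(F)$, and hence $t$ by Eq. 4.

- *Case $k\notin A$.* Then $q$ does not depend on $x_k$. Write $s=p(x_k|pa(x_k))\,s'$. By acyclicity and the choice of $X_k$, it is a parent neither of $Y$ nor of another stable child of $Y$. So $s'$ does not depend on $x_k$ either.

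  We have $s>0$ because $p>0$, and $z<\infty$ because $s$ integrates to one over $Y$ and its stable children. Integrating $s=qz$ over $x_k$ gives $s'=q\int z\,dx_k$. Dividing,
  $$p(x_k|pa(x_k))=\frac{z(\boldsymbol x)}{\int z(\boldsymbol x)\,dx_k}.$$
  The right side does not depend on $y$, so $X_k\perp Y\mid\mathrm{Pa}(X_k)\setminus\{Y\}$. This contradicts faithfulness.

There are finitely many sets $A$, so all but finitely many $P_t$ fail to degenerate. $\square$

*Remark* B.1 (Admitting only faithful environments). Assumption 2.1 admits unfaithful environments, as does the comparison argument of Liu et al. Both Thm. 3.1 and Prop. 3.2 remain true if we admit only faithful environments whose mechanisms have densities.

Consider a family of environments whose joint density is polynomial in $t$. Each conditional independence is a polynomial identity $p_t(a,b,c)p_t(c)=p_t(a,c)p_t(b,c)$, so it holds either for all $t$ or for finitely many. Hence, if one member is faithful, all but finitely many are. This applies directly to $P_t$ above.

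For Thm. 3.1 (i), give each variable in $\mathbf X_M^0$ the mixture of its mechanisms in $e$ and $e^\circ$, with weights $t$ and $1-t$. This family is faithful at $t=1$, and its risk is at least $(1-t)^{|M|}R_{e^\circ}(f)$. Letting $t\downarrow0$ recovers the last inequality of Eq. 3.

For Thm. 3.1 (ii), the nearby tables can be chosen faithful. Indeed, for binary variables on any directed acyclic graph, the unfaithful tables have Lebesgue measure zero (Meek, 1995). The polynomial argument above is borrowed from that result.

### B.4 PROOF FOR THM. 3.3: MIN-MAX PROPERTY

*Proof.* Every $J$ defines an environment, so $\sup_JR_J(f)\le\sup_eR_e(f)$. Conversely, given $e$ and $\boldsymbol u\in[0,1]^M$, let $J_{\boldsymbol u}:=(g_i^e(\cdot,u_i))_{i\in M}$. The noises are independent, so Tonelli's theorem gives
$$R_e(f)=\int_{[0,1]^M}R_{J_{\boldsymbol u}}(f)\,d\boldsymbol u\le\sup_JR_J(f).$$
If $e$ attains a finite supremum, then so does $J_{\boldsymbol u}$ for almost every $\boldsymbol u$. Taking $f=f_{S_-}$ gives the statement about $S^*$. $\square$
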